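# When Can Re-weighting Alone Solve the Objective Inconsistency of Label Distribution Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Label Distribution Learning (LDL) fits a whole label distribution in training but uses only its top label(s) for classification. Wang, Geng, and Xue counter this objective inconsistency with re-weighting and large margin. We ask whether re-weighting would suffice by itself if the weights were chosen in the best possible way. For their regularized $L_1$-norm objective, we give an exact answer in terms of the shape of the label distribution, provided no degree equals the average. First, suitable weights classify every linearly separable training set correctly if and only if the single positive label holds at least half of the mass, or the positive labels are exactly the above-average ones. Second, weights on instances alone suffice if and only if there are two labels. Third, single-label and multi-label classification differ. In the former, some weights always produce a correct local minimizer, even when no weights produce a correct global one. In the latter, every local minimizer can be wrong under every choice of weights.

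**Index Terms**—Label Distribution Learning (LDL), Classification, Objective Inconsistency, Re-weighting, Large Margin

## 1 Introduction

An instance is often described by several labels to different degrees. A face, for example, may show a blend of six emotions. Label Distribution Learning (LDL) [1] records these label description degrees as a probability vector and learns to predict it. The facial expression used as the running example in [2] has, after sorting, the label distribution

$$[0.28,\ 0.23,\ 0.15,\ 0.13,\ 0.11,\ 0.10]^\top .$$

When an LDL model serves as a classifier, only its top label is kept in Single-Label Learning (SLL), and only its top $k$ labels in Multi-Label Learning (MLL). The model that best fits the degrees may therefore misclassify, even when another model in the same class makes no mistakes. This is the objective inconsistency of LDL [2], [3].

The method RWLM-LDL of Wang, Geng, and Xue [2] attacks the inconsistency in two steps. It weights each instance by the entropy of its label distribution and each label by its degree. It then adds a large margin term to deal with what remains. This design leaves a question open. *Is the margin needed only because these particular weights are imperfect, or is there an inconsistency that no weights can remove?*

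This paper answers the question. We allow an arbitrary nonnegative weight on every instance-label pair, chosen with full knowledge of the training set. We construct successful weights in two situations: when the single positive label has degree at least $1/2$, and when the positive labels are exactly those with degree above $1/m$, where $m$ is the number of labels. Our main result is the converse. For every other shape of label distribution with no degree equal to $1/m$, there is a linearly separable training set on which all weights fail. For the distribution above, re-weighting can always recover the top two labels, but it cannot always recover the top one or the top three.

Section 2 discusses earlier work. Section 3 states the characterization and constructs the weights. Section 4 presents the limits of re-weighting, and Section 5 concludes. All proofs are given in the Supplementary Material.

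## 2 Related Work

Our question touches LDL, re-weighting, and the consistency of surrogate losses.

Gao *et al.* [3] pointed out the objective inconsistency in age estimation. Wang and Geng [4] and Wang *et al.* [2] introduced re-weighting and large margin to LDL. They bounded the classification error by the unweighted $L_1$-norm loss and by the margin loss. Their evidence for the weights is empirical, and their bounds do not say what weights can achieve.

Zhao *et al.* [5] learned example weights to optimize a test metric. They proved that optimal weights exist for certain metrics built from strictly convex weighted versions of the training loss, which does not cover our setting. Hanneke *et al.* [6] studied how well a fixed learner can do on selected or weighted data. One of their lower bounds perturbs a non-separable dataset into a separable one, a device that we also use. Wen *et al.* [7] and Zhai *et al.* [8] showed that re-weighting is ineffective for models that already fit the data perfectly. Chen and Feng [9] found, in transfer classification, a gap between the decisions a model can represent and those a re-weighted fit can return. These works do not treat label distributions as targets or characterize the targets for which re-weighting succeeds.

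Long and Servedio [10] showed that a Bayes-consistent multi-class loss can fail on linearly separable data. Zhang and Agarwal [11] and Awasthi *et al.* [12] developed this line further. Such counterexamples defeat a loss that is fixed in advance. Ours must defeat all re-weightings of a non-convex loss, including those chosen after the counterexample is known.

Our positive results adapt classical tools: exact penalties [13], the leave-one-out bound for support vectors [14], and Rank-SVM [15]. The main new work is the converse.

## 3 Re-weighting for Classification

We first fix the setting, then state the characterization, and then construct the weights.

### 3.1 Preliminaries

A training set $S$ consists of instances $x_1,\dots,x_n\in\mathbb R^q$ and label distributions $d_1,\dots,d_n\in\mathbb R^m$ with positive entries $d_{i,j}$. Each instance has a nonempty set $Y_i\subsetneq[m]$ of positive labels, whose degrees exceed those of the other labels. In SLL, $Y_i=\{y_i\}$.

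Let SF be the softmax function. The maximum entropy model with parameter $W\in\mathbb R^{m\times q}$ predicts $g_{i,j}(W)=\mathrm{SF}_j(Wx_i)$. Re-weighting LDL [2, Eq. (6)] minimizes

$$J_\omega(W)=\sum_{i=1}^n\sum_{j=1}^m\omega_{i,j}\,|g_{i,j}(W)-d_{i,j}|+\frac12\|W\|^2, \tag{1}$$

where $\|W\|$ is the Frobenius norm. We allow any weights $\omega_{i,j}\ge0$, so any positive regularization parameter can be absorbed into them. They are *instance weights* if $\omega_{i,j}$ does not depend on $j$.

A model is *correct* if $g_{i,j}(W)>g_{i,l}(W)$ for all $i$, $j\in Y_i$, and $l\notin Y_i$. The set $S$ is *separable* if some model is correct. It is *repairable* if, for some weights, every global minimizer of (1) is correct.

Requiring strictly positive weights would change nothing. Adding $\delta$ to all weights changes (1) by at most $2n\delta$, the objective is coercive, and the correct models form an open set.

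A *profile* is a pair $(\pi,k)$, where $\pi_1\ge\dots\ge\pi_m>0$ is a label distribution with no entry equal to $1/m$, $1\le k<m$, and $\pi_k>\pi_{k+1}$. A training set has this profile if each $d_i$ is a rearrangement of $\pi$ and each $|Y_i|=k$.

### 3.2 Relation between Re-weighting and Classification

**Theorem 1** (Power of Re-weighting). *All separable training sets with profile $(\pi,k)$ are repairable if and only if at least one of the following holds:*

1. *(Majority) $k=1$ and $\pi_1\ge 1/2$.*
2. *(Above average) $\pi_k>1/m>\pi_{k+1}$.*

Theorem 1 follows from Theorems 3, 4, and 5 below. The criterion is not a matter of near ties. With $m=100$, an SLL profile with $\pi_1=0.49$ and $\pi_2=0.02$ can defeat every weighting, while one with $\pi_1=0.50$ and $\pi_2=0.49$ never does.

The entropy scheme of [2] supplies instance weights. The next theorem shows that weights on labels cannot be dropped.

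**Theorem 2** (Power of Instance Weights). *All separable training sets with profile $(\pi,k)$ are repairable by instance weights if and only if $m=2$.*

In particular, with three labels, instance weights can fail even if every top label has degree $0.99$.

### 3.3 Construction of the Weights

In this subsection the instances need not share a profile.

#### 3.3.1 Majority Labels

For SLL, consider the problem

$$\min_W\ \tfrac12\|W\|^2\quad\text{s.t.}\quad \ln d_{i,y_i}-\ln g_{i,y_i}(W)\le0\quad\forall i\in[n]. \tag{2}$$

It is convex, and its Lagrange multipliers give the weights.

**Theorem 3** (Weights for Majority Labels). *Let $S$ be a separable SLL training set with $d_{i,y_i}\ge1/2$ for all $i$. The solution $\hat W$ of (2) is correct and has multipliers $\alpha_i$ of which at most $(m-1)q$ are nonzero. It is the unique global minimizer of (1) for*

$$\omega_{i,y_i}=m\alpha_i\exp(2\|\hat W\|\,\|x_i\|),\qquad \omega_{i,j}=0\quad(j\ne y_i).$$

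*If the examples are drawn independently from a distribution whose finite samples satisfy these hypotheses almost surely, the expected 0/1 loss of $\hat W$ is at most $(m-1)q/(n+1)$.*

Thus (1) can attain an $O(1/n)$ error rate without a margin term.

#### 3.3.2 Above-Average Labels

Let $V$ be the hard-margin Rank-SVM solution, that is, the matrix of least norm with $(Vx_i)_j-(Vx_i)_l\ge1$ for all $i$, $j\in Y_i$, and $l\notin Y_i$. Its optimality conditions express it as a nonnegative combination of the matrices $(e_j-e_l)x_i^\top$. Hence

$$V=\sum_i a_ix_i^\top,\qquad \sum_j a_{i,j}=0,\qquad a_{i,j}\ge0\ \ (j\in Y_i),\qquad a_{i,j}\le0\ \ (j\notin Y_i). \tag{3}$$

**Theorem 4** (Weights for Above-Average Labels). *Let $S$ be separable, with $d_{i,j}>1/m$ for $j\in Y_i$ and $d_{i,j}<1/m$ for $j\notin Y_i$. For all sufficiently small $\varepsilon>0$, every global minimizer of (1) with $\omega_{i,j}=\varepsilon m|a_{i,j}|$ is correct.*

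Both constructions depend on the features. They aim only at classification and need not fit the label distributions well. On non-separable data, they can be applied to the instances that a best linear classifier gets right, with weight zero elsewhere. Re-weighting then matches the training error of that classifier.

## 4 Limits of Re-weighting

### 4.1 Training Sets That No Weights Repair

**Theorem 5** (Failure of All Weights). *Suppose that $(\pi,k)$ satisfies neither condition of Theorem 1. Then there is a separable training set with this profile, with $n=m(m-1)^2$ and $q=m(m-1)$, such that for all weights every nonzero global minimizer of (1) ranks a negative label strictly above a positive label on some instance. If $k\ge2$, the same holds for every nonzero local minimizer.*

The zero model ties all labels, so it is not correct either. More data do not help. Every sample drawn uniformly from this set gives an objective of the form (1), so the 0/1 loss stays at least $1/(m(m-1)^2)$ at every sample size, with ties counted as errors.

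The construction forces all correct models to point in almost the same direction. It also places the instances at widely different scales, so that at most one of them is close to its target. A correct model of bounded norm can then be moved so that this instance stays fixed while all other residuals and the norm decrease. Models of large norm need a separate argument, and here SLL and MLL differ.

### 4.2 Local Minimizers in SLL

**Theorem 6** (Correct Local Minimizers). *For every separable SLL training set, there are weights for which (1) has a correct local minimizer.*

On the SLL sets of Theorem 5, re-weighting can therefore succeed, but only if the optimizer misses the global minimum. On the MLL sets, even this is impossible.

### 4.3 What Does Large Margin Add?

The full objective of [2] adds to (1) the term

$$\lambda_2\sum_i\sum_{j\in Y_i,\,l\notin Y_i}\max\{0,\,1-(g_{i,j}-g_{i,l})/\rho\}.$$

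If $W^*$ is correct and $\rho$ is small, this term vanishes at $W^*$. It is at least $\lambda_2$ at every incorrect model. Hence all global minimizers are correct once $\lambda_2>J_\omega(W^*)$. By Theorem 5, the margin term achieves something that no improvement of the weights can.

This also bears on label binarization. The rule used in [2] keeps the top labels until their mass reaches $1/2$. On $[0.30,0.28,0.27,0.15]^\top$ it gives $k=2$, a profile covered by Theorem 5. Thresholding at $1/m$ always gives a profile covered by Theorem 4.

## 5 Conclusion

We have determined the profiles for which re-weighting alone can always solve the objective inconsistency of maximum entropy LDL on separable data. They are those with a majority label and those whose positive labels are the above-average ones. Instance weights suffice only for two labels.

The following questions remain open:

1. How large can the error of the best re-weighting be? Theorem 5 guarantees only one mistake.
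2. What happens when some degree is exactly $1/m$ and Theorem 3 does not apply?
3. How much of the fit to the label distributions can successful weights preserve?

## Supplementary Material

A *residual* is a quantity $|g_{i,j}-d_{i,j}|$. We repeatedly use the following formula. If $\gamma=\mathrm{SF}(z)$ and $z$ moves with velocity $\zeta$, then

$$\dot\gamma_j=\gamma_j(\zeta_j-\gamma\cdot\zeta). \tag{4}$$

### A. Proof of Theorem 3

The constraint functions $c_i(W)=\ln d_{i,y_i}-\ln g_{i,y_i}(W)$ are smooth and convex. A large multiple of a correct model makes all of them negative. Hence (2) has a unique solution $\hat W$, with multipliers satisfying

$$\hat W=-\sum_i\alpha_i\nabla c_i(\hat W),\qquad \alpha_i\ge0,\qquad \alpha_ic_i(\hat W)=0 .$$

The rows of each gradient add up to the zero vector, so the gradients lie in a space of dimension $(m-1)q$. By Carathéodory's theorem for cones, at most $(m-1)q$ multipliers need be nonzero.

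The model $\hat W$ is correct. For $m\ge3$ and $l\neq y_i$, we have $g_{i,l}<1-g_{i,y_i}\le g_{i,y_i}$. For $m=2$, we have $g_{i,y_i}\ge d_{i,y_i}>1/2$.

Complementary slackness gives $J_\omega(\hat W)=\frac12\|\hat W\|^2$, so every model of larger norm has a larger objective. If $\|W\|\le\|\hat W\|$, then $g_{i,y_i}(W)\ge m^{-1}\exp(-2\|\hat W\|\|x_i\|)$. Since $\ln(d/g)\le|g-d|/g$, it follows that

$$J_\omega(W)\ge\tfrac12\|W\|^2+\sum_i\alpha_ic_i(W).$$

The right side is strictly convex and is stationary at $\hat W$, where it equals $J_\omega(\hat W)$. So $\hat W$ is the unique global minimizer.

Finally, solve (2) on $n+1$ examples. Deleting an example with $\alpha_i=0$ leaves the solution unchanged, and hence correct on that example. There are thus at most $(m-1)q$ leave-one-out errors. Exchangeability gives the stated bound. ∎

### B. Proof of Theorem 4

A global minimizer $W$ satisfies $\frac12\|W\|^2\le J_\omega(0)=O(\varepsilon)$, so it tends to $0$ with $\varepsilon$. Near $0$ all predictions are close to $1/m$. The signs in (3) then give

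$$\omega_{i,j}|g_{i,j}-d_{i,j}|=\varepsilon m\,a_{i,j}(d_{i,j}-g_{i,j}).$$

Stationarity reads $W=\varepsilon m\sum_{i,j}a_{i,j}\nabla g_{i,j}(W)$. Since $\nabla g_{i,j}(0)=m^{-1}(e_j-\mathbf 1/m)x_i^\top$, we obtain $W/\varepsilon\to V$, uniformly over the minimizers. The correct models form an open cone containing $V$. ∎

### C. Proof of Theorem 5

The hypothesis implies that $m\ge3$ and that $\pi_k$ and $\pi_{k+1}$ lie on the same side of $1/m$. If $k=1$, then $1/m<\pi_2<\pi_1<1/2$. Put

$$E=\{z\in\mathbb R^m:\mathbf 1\cdot z=0\},\qquad u=e_k-e_{k+1},\qquad H=E\cap u^\perp .$$

The *logit* of a label distribution is its unique preimage in $E$ under SF.

#### C.1 Residuals along a Ray

Choose an open ball $P$ of $H$ on whose closure

$$p_1>\dots>p_k=p_{k+1}>\dots>p_m, \tag{5}$$

$$\operatorname{sign}p_j=\operatorname{sign}(\pi_j-1/m)\quad\text{for all }j. \tag{6}$$

Such a ball exists. Take numbers with this order and these signs, and rescale the negative ones so that the sum is zero.

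**Lemma 1.** *There are $0<\theta_-<\theta_+$ such that, for all $p\in P$ and all $j$, the function $\theta\mapsto|\mathrm{SF}_j(\theta p)-\pi_j|$ is nonzero with negative derivative on $[0,\theta_-]$, and nonzero with positive derivative on $[\theta_+,\infty)$.*

*Proof.* At $\theta=0$, the prediction is $1/m$ and has derivative $p_j/m$. The first claim follows from (6) and compactness.

The mean $\mathrm{SF}(\theta p)\cdot p$ is less than $p_1$ and tends to $p_1$ uniformly on $P$. By (4), for large $\theta$ the predictions with $p_j<p_1$ decrease to $0$. Those with $p_j=p_1$ increase, to $1$ if $k\ge2$ and to $1/2$ if $k=1$. In both cases this limit exceeds $\pi_j$. ∎

#### C.2 The Training Set

If $k\ge2$, let $Z=H$. If $k=1$, let $Z\subset H$ consist of the logits of the distributions

$$h=(\pi_2,\pi_2,h_3,\dots,h_m),\qquad 0<h_j<2\pi_j\quad(j\ge3). \tag{7}$$

These exist because $0<1-2\pi_2<2(1-\pi_1-\pi_2)$.

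The set $Z$ spans $H$. For $k=1$, use the linear coordinates $z_j-z_1=\ln(h_j/\pi_2)$, $j\ge3$, on $H$. If $m=3$, the single coordinate is nonzero because $\pi_2\neq1/3$. If $m\ge4$, an identity $\sum_jc_j\ln(h_j/\pi_2)=0$ would, on differentiation, make $c_j/h_j$ independent of $j$ throughout (7). This forces $c=0$.

The feature space is $E^m$, which has $m$ blocks and dimension $q=m(m-1)$. Let $n=m(m-1)^2$. Choose successively

$$v_i=(t_i^2p_i,\ t_ip_i,\ \tilde z_i,\ \xi_i)\in H^m,\qquad t_i>0,\quad p_i\in P,\quad \tilde z_i\in Z,\quad \xi_i\in H^{m-3},$$

so that $t_{i+1}^2\ge(\theta_+/\theta_-)t_i^2$ and any $m(m-2)=\dim H^m$ of the $v_i$ are linearly independent. Here and below, $p_i$ is the vector chosen for instance $i$.

This choice is possible. At each step the admissible vectors span $H^m$, and they are an analytic image of a relatively open convex parameter set. A finite product of nonzero analytic functions on such a set is nonzero, so finitely many proper subspaces cannot cover them.

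Split $[n]$ into groups $I_1,\dots,I_m$ of size $(m-1)^2=m(m-2)+1$. Each group spans $H^m$ and satisfies a relation

$$\sum_{i\in I_a}\alpha_i\sigma_iv_i=0,\qquad \alpha_i>0,\quad\sigma_i\in\{-1,1\}. \tag{8}$$

Next we perturb these vectors. Let $\beta^a=e_a$ for $a\ge2$, and let $\beta^1=-(e_2+\dots+e_m)$. For $i\in I_a$ and small $\varepsilon>0$, obtain $v_i^\varepsilon$ by adding

$$\tfrac12\big(\varepsilon\beta^a_b+\varepsilon^2\,\mathbb I(b=1)\big)u$$

to each block $b$ of $v_i$.

If $k=1$, also add to block 3 a multiple of $e_1+e_2-\frac2m\mathbf 1\in H$, chosen so that the second softmax entry of this block remains exactly $\pi_2$. At $\varepsilon=0$, that entry has derivative $\pi_2(1-2\pi_2)>0$ in this direction. The implicit function theorem therefore supplies a multiple that is analytic in $\varepsilon$ and vanishes at $0$.

In all cases, $v_i^\varepsilon$ is analytic at $\varepsilon=0$, with $v_i^0=v_i$, and its blocks satisfy

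$$u\cdot v^\varepsilon_{i,b}=\varepsilon\beta_b^a+\varepsilon^2\,\mathbb I(b=1). \tag{9}$$

Let $T$ be the cyclic shift of the $m$ labels, and let $R$ swap labels $k$ and $k+1$. Both act blockwise on $E^m$. For $i\in I_a$, put $T_i=T^a$ if $\sigma_i=1$ and $T_i=T^aR$ otherwise. The training set is

$$x_i=T_iv_i^\varepsilon,\qquad d_i=T_i\pi .$$

Moving a model toward its projection onto the maps with range in $E$ preserves all predictions and lowers the norm. So every local minimizer lies in the space $\mathcal W$ of linear maps $E^m\to E$. Note that $\dim\mathcal W=n$. For $W\in\mathcal W$, define

$$z_i(W)=T_i^{-1}Wx_i,\qquad \gamma_i(W)=\mathrm{SF}(z_i(W)),\qquad \Gamma_i(W)=u\cdot z_i(W).$$

From now on, the labels and weights of instance $i$ are indexed in these coordinates. Its target is $\pi$ and its positive labels are $1,\dots,k$.

Let $\Pi_b\in\mathcal W$ return block $b$, so that $z_i(\Pi_b)=v^\varepsilon_{i,b}$. Then $z_i(\Pi_1)=t_i^2p_i+\varepsilon^2u/2$. By (5), $\Pi_1$ is correct for small $\varepsilon$, so the training set is separable.

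#### C.3 The Correct Models Lie in a Thin Cone

Let $K_\varepsilon=\{W\in\mathcal W:\Gamma_i(W)\ge0\ \forall i\}$ and $s(W)=\|W\|/\|\Pi_1\|$. A model in $\mathcal W\setminus K_\varepsilon$ ranks a negative label strictly above a positive one. Below, $c$ and $C$ denote positive constants independent of $\varepsilon$, the model, and the weights.

**Lemma 2.** *As $\varepsilon\to0$, $W/s(W)\to\Pi_1$ uniformly over nonzero $W\in K_\varepsilon$. In particular,*

$$z_i(W)=s(W)\,\big(t_i^2p_i+o(1)\big). \tag{10}$$

*For small $\varepsilon$, the linear map $\Gamma:\mathcal W\to\mathbb R^n$ is invertible, and*

$$\|\Gamma^{-1}\|\le\varepsilon^{-C},\qquad 0\le\Gamma_i(W)\le C\varepsilon\,s(W)\quad(W\in K_\varepsilon). \tag{11}$$

*Proof.* Put $u_a=T^au$. Since $R$ fixes $H$ pointwise and negates $u$, for $i\in I_a$ we have

$$\Gamma_i(W)=\sigma_i\,u_a\cdot WT^av_i\ +\ u\cdot T_i^{-1}WT_i(v_i^\varepsilon-v_i). \tag{12}$$

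By (8), the first terms cancel in $\sum_{i\in I_a}\alpha_i\Gamma_i(W)$. The second terms are $O(\varepsilon\|W\|)$. This proves the second part of (11).

Let $(M_1,\dots,M_m)$, with $M_b:E\to E$, be a limit of models $W\in K_\varepsilon$ with $s(W)=1$ as $\varepsilon\to0$. In the limit, the first terms of (12) are nonnegative and have weighted sum zero, so all of them vanish. Each group spans $H^m$. Hence $M_b^\top u_a$ is orthogonal to $T^aH$, that is, $M_b^\top u_a=\kappa_{b,a}u_a$.

The vectors $u_1,\dots,u_m$ span $E$, and their only linear relation is $\sum_au_a=0$, up to scaling. So $\kappa_{b,a}$ does not depend on $a$, and $M_b=\kappa_bI$. (This step is akin to the characterization of linear maps that preserve the top label in [16].)

Now divide $\sum_{i\in I_a}\alpha_i\Gamma_i(W)\ge0$ by $\varepsilon$ and pass to the limit. By (9) and (12), we get $\kappa\cdot\beta^a\ge0$ for every $a$. Thus $\kappa_2=\dots=\kappa_m=0$, and the limit is $\pm\Pi_1$.

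It follows that, for small $\varepsilon$, no nonzero element of $K_\varepsilon$ is orthogonal to $\Pi_1$. Suppose that $W\in K_\varepsilon$ had $\langle W,\Pi_1\rangle<0$. Adding a suitable positive multiple of $\Pi_1$ would give an element orthogonal to $\Pi_1$ with all $\Gamma_i>0$, a contradiction. So the limit is $\Pi_1$.

Consequently $K_\varepsilon$ contains no line, and $\Gamma$ is injective. It is invertible because $\dim\mathcal W=n$. Its determinant is analytic at $\varepsilon=0$ and not identically zero, so Cramer's rule gives the first part of (11). ∎

Suppose now that the conclusion of Theorem 5 fails for every small $\varepsilon$. Then, along a sequence $\varepsilon\to0$, there are weights and nonzero minimizers $W\in K_\varepsilon$. They are global if $k=1$ and local if $k\ge2$. Passing to a subsequence, assume that $s=s(W)$ converges to $s_\infty\in[0,\infty]$. All statements below hold far enough along this sequence.

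#### C.4 The Case $s_\infty<\infty$

By (10), $z_i(W)\to\theta_ip_i$ with $\theta_i=s_\infty t_i^2$. Let $i_0$ be the first index with $\theta_{i_0}>\theta_-$, or $i_0=n$ if there is none. Then $\theta_i\le\theta_-$ for $i<i_0$, and $\theta_i\ge\theta_+$ for $i>i_0$. Define

$$U=t_{i_0}\Pi_2-\Pi_1,\qquad U^\varepsilon=U-\frac{(Ux_{i_0})x_{i_0}^\top}{\|x_{i_0}\|^2}.$$

We have $z_i(U)\to t_i(t_{i_0}-t_i)p_i$. This limit is zero for $i=i_0$, so $U^\varepsilon\to U$.

Move $W$ in the direction $U^\varepsilon$. The prediction on instance $i_0$ does not change, because $U^\varepsilon x_{i_0}=0$. In the limit, the logits of instance $i$ move along $+p_i$ if $i<i_0$ and along $-p_i$ if $i>i_0$. By Lemma 1 and continuity, every residual with $i\ne i_0$ has negative derivative. The norm also has negative derivative, since $\langle W,U^\varepsilon\rangle/s\to-\|\Pi_1\|^2$. So $W$ is not a local minimizer, whatever the weights.

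#### C.5 The Case $s_\infty=\infty$ and $k\ge2$

Write $z=z_i(W)$ and $\gamma=\gamma_i(W)$. By (5) and (10), $\gamma\to e_1$, and $z_1>\gamma\cdot z>z_j$ for all $j\ge2$. In particular, $\gamma_1>\pi_1$ and $\gamma_j<\pi_j$ for $j\ge2$.

By (4), moving in the direction $-W$ decreases $\gamma_1$ and increases every other entry. All residuals and the norm decrease, so $W$ is not a local minimizer.

#### C.6 The Case $s_\infty=\infty$ and $k=1$

Theorem 6 shows that a local argument alone cannot settle this case. We use local optimality to constrain the weights and then compare $W$ with a distant model.

Write $\gamma_i=\gamma_i(W)$. By (10), $\gamma_{i,j}\le e^{-cs}<\pi_j$ for $j\ge3$. Since $\gamma_{i,1}\ge\gamma_{i,2}$, we also have $\gamma_{i,1}\ge\frac12-o(1)>\pi_1$.

**Step 1: moving against the cone.** Take any nonzero $V\in K_\varepsilon$, put $\zeta=z_i(V)$, and let dots denote derivatives at $W$ in the direction $-V$. By Lemma 2, uniformly in $V$, we have $\langle W,V\rangle>0$. Moreover, $\zeta_1\ge\zeta_2>\zeta_j$ and $\gamma_i\cdot\zeta>\zeta_j$ for $j\ge3$. So (4) gives

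$$\dot\gamma_{i,1}\le0,\qquad \dot\gamma_{i,j}\ge0\quad(j\ge3),\qquad \dot\gamma_{i,1}\le-\dot\gamma_{i,2}, \tag{13}$$

where the last inequality holds because the derivatives sum to zero. Thus the norm strictly decreases, and only the residuals of label 2 can have positive derivative. For these,

$$\dot\gamma_{i,2}=\gamma_{i,1}\gamma_{i,2}\big(\Gamma_i(V)-L_i(V)\big),\qquad L_i(V)=\sum_{j\ge3}\frac{\gamma_{i,j}}{\gamma_{i,1}}(\zeta_2-\zeta_j). \tag{14}$$

The map $L:\mathcal W\to\mathbb R^n$ is linear, has norm at most $Ce^{-cs}$, and has positive coordinates on $K_\varepsilon\setminus\{0\}$. Hence $A=L\Gamma^{-1}$ is a matrix with positive entries. By the Perron–Frobenius theorem, its spectral radius $r$ is an eigenvalue with a positive eigenvector $f$.

**Step 2: $r<1$.** Suppose that $r\ge1$ along a subsequence. Then $1\le Ce^{-cs}\varepsilon^{-C}$, so $s=O(\ln(1/\varepsilon))$. By (11), $\Gamma_i(W)\to0$, and therefore $\gamma_{i,2}\to1/2>\pi_2$ for every $i$.

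For $V=\Gamma^{-1}f$, Eq. (14) gives $\dot\gamma_{i,2}=\gamma_{i,1}\gamma_{i,2}(1-r)f_i\le0$. No residual has positive derivative and the norm strictly decreases, which contradicts minimality.

**Step 3: $\omega_{i,2}>\omega_{i,1}$ for every $i$.** Since $r<1$, the vector $(I-A)^{-1}e_i=\sum_{\nu\ge0}A^\nu e_i$ is nonnegative and nonzero. Let $V$ be its image under $\Gamma^{-1}$. By (14), $\dot\gamma_{i,2}>0$, and $\dot\gamma_{i',2}=0$ for $i'\ne i$.

By (13), the right derivative of $J_\omega$ in the direction $-V$ is strictly less than

$$\omega_{i,1}\dot\gamma_{i,1}+\omega_{i,2}\dot\gamma_{i,2}\le(\omega_{i,2}-\omega_{i,1})\dot\gamma_{i,2}.$$

That derivative is nonnegative at a minimizer, which proves the claim.

**Step 4: a better model.** By Step 3, labels 1 and 2 of instance $i$ cost $W$ at least

$$\omega_{i,1}(\gamma_{i,1}+\gamma_{i,2}-\pi_1-\pi_2)=\omega_{i,1}\big(1-\pi_1-\pi_2-o(1)\big).$$

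The model $\Pi_3$ fits label 2 exactly, and its prediction tends to a distribution $h$ as in (7). The same two labels cost it $\omega_{i,1}(\pi_1-\pi_2+o(1))$. This is no more than the cost to $W$, because $\pi_1<1/2$.

For $j\ge3$, the residual of $\Pi_3$ tends to $|h_j-\pi_j|<\pi_j$, while that of $W$ tends to $\pi_j$. Finally, $\|\Pi_3\|<\|W\|$. Hence $J_\omega(\Pi_3)<J_\omega(W)$, contradicting global minimality. This proves Theorem 5. ∎

### D. Proof of Theorem 2

If $m=2$, the top degree exceeds $1/2$ and the two residuals of an instance are equal. Splitting each weight of Theorem 3 equally between the two labels gives instance weights.

Let $m\ge3$ and let $(\pi,k)$ be any profile. Choose $P$ subject to (5) only. Lemma 1 then holds for the sum $\|\mathrm{SF}(\theta p)-\pi\|_1$, with every residual nonzero on both intervals:

- At $\theta=0$, the derivative is $-\frac2m\sum_{j:\pi_j>1/m}p_j$. It is negative, because proper prefix sums of a nonzero nonincreasing vector in $E$ are positive.
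- For large $\theta$, the earlier proof applies unless $k=1$ and $\pi_1\ge1/2$. In that case the first two predictions are equal and lie strictly between $\pi_2$ and $\pi_1$. Their residuals have constant sum, and all other residuals have positive derivative.

Build the set of C.2 with $Z=H$ and without the correction to block 3. Lemma 2 is unchanged. For instance weights, C.4 needs only the summed form of Lemma 1. Together with C.5, this settles $k\ge2$.

For $k=1$, fix an integer $Q>1/(1-\pi_1-\pi_2)$, and let $z^\pi$ be the logit of $\pi$. Let $\Xi\subset E^Q$ consist of the vectors obtained from $(z^\pi,\dots,z^\pi)$ by adding $\pm D$ times a basis vector of $E$ to one block. For large $D$, the convex hull of $\Xi$ contains a ball of some radius $\delta>0$ about the origin. Replace instance $i$ by the instances $T_i(v_i^\varepsilon,\xi)$, $\xi\in\Xi$, all with label distribution $T_i\pi$. The model $(\Pi_1,0)$ is correct.

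Let $(W,W')$ be any correct model with range in $E$. For $i\in I_a$, we have

$$\Gamma_i(W)+\sigma_iu_a\cdot W'T_i\xi\ge0$$

on $\Xi$, and hence on that ball. So $\Gamma_i(W)\ge\delta\|W'^\top u_a\|$. Thus $W\in K_\varepsilon$, and (11) gives $\|W'\|\le C\varepsilon s(W)$. Eq. (10) therefore holds for all the new instances.

Suppose that there are correct global minimizers along a sequence $\varepsilon\to0$. If $s(W)$ has a bounded subsequence, C.4 applies with the direction $(U^\varepsilon,0)$ and gives a contradiction.

If $s(W)\to\infty$, the predictions for labels $j\ge3$ tend to $0$. Every instance then has loss at least $2(1-\pi_1-\pi_2)-o(1)>2/Q$. Now consider the $Q$ models that each return one of the new blocks. On every instance, all but one of them predict the target exactly, so their average loss is at most $2/Q$. Their norms are bounded. For any instance weights, one of them therefore has a smaller objective than $(W,W')$, a contradiction. ∎

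### E. Proof of Theorem 6

Let

$$\mathcal C=\{W:\ g_{i,l}(W)\le d_{i,l}\ \text{ for all } i \text{ and } l\ne y_i\}.$$

This set is closed and contains large multiples of a correct model. Its elements are correct, since $g_{i,y_i}\ge d_{i,y_i}>d_{i,l}\ge g_{i,l}$.

Among the points of least norm in $\mathcal C$, choose $\hat W$ with a largest set $\mathcal A$ of active constraints. Let $F$ be the set of least-norm points of $\mathcal C$ at which all constraints in $\mathcal A$ are active. It is compact, and by maximality all other constraints are strict on it. Choose a bounded open set $O\supset F$ such that, on its closure, every model is correct and satisfies those other constraints.

Give weight $M$ to the pairs in $\mathcal A$ and weight zero to the rest. Let $W_M$ minimize (1) over the closure of $O$. Comparison with $\hat W$ gives

$$M\sum_{(i,l)\in\mathcal A}|g_{i,l}(W_M)-d_{i,l}|+\tfrac12\|W_M\|^2\le\tfrac12\|\hat W\|^2 .$$

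Every limit point of $W_M$ as $M\to\infty$ thus satisfies the constraints in $\mathcal A$ with equality, lies in $\mathcal C$, and has norm at most $\|\hat W\|$. So it belongs to $F$. Hence $W_M\in O$ for large $M$, and $W_M$ is a correct local minimizer. ∎
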